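# CAN ONE CONTRACTION EXPLAIN THE CONVERGENCE OF PRIVATE WEIGHT AVERAGING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem of Indri, Drucks & Gärtner (2023) for differentially private stochastic weight averaging (DP-SWA) on quadratic objectives. A sum of equally spaced iterates obeys the same contracting recursion as a single iterate, so the triangle inequality bounds its variance. The proof needs no expansion in past noise, double sum, matrix series, or estimate of correlations between iterates. It gives the stated constants for every cycle length, with $T$ counting gradient steps. The original calculation gives the weaker inequality in which $T$ counts averaged iterates. The learning-rate condition is misprinted in the original statement, which is false as it stands. Our range contains every valid replacement that depends only on the norm of the Hessian.

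## 1 INTRODUCTION

Averaging the iterates of stochastic gradient descent (SGD) reduces the effect of gradient noise (Polyak & Juditsky, 1992). This is useful in private learning, where noise is added on purpose (Abadi et al., 2016). Stochastic weight averaging (SWA; Izmailov et al., 2018) keeps every $c$-th iterate and returns their mean. For quadratic objectives, Indri et al. (2023) bound the mean squared error of its private version by $\mathcal{O}(cd/T\epsilon^2)$. Their proof, adapted from Yang et al. (2019), computes the matrix coefficient of each past noise vector in the output and then estimates these coefficients.

We show that the coefficients are not needed. Moving all the averaging times forward by one step applies a contraction to the sum of the centered iterates and adds a sum of orthogonal noise vectors. The variance bound is the fixed point of the resulting scalar inequality. The spacing of the averaging times plays no role in this step, so a general cycle length costs no more work than $c=1$.

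## 2 PRELIMINARIES

This section fixes the noise level and the algorithm. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|X\|_{L^2}=(\mathbb{E}\|X\|^2)^{1/2}$ for a random vector $X$.

**Differential privacy** Following Indri et al. (2023), each step is perturbed by $b_t\sim\mathcal{N}(0,\sigma^2 I_d)$ with $\sigma^2=2\log(1.25/\delta)/\epsilon^2$, where $\epsilon$ and $\delta$ are per-step privacy parameters. The theorem concerns accuracy only, and these parameters enter it only through $\sigma^2$.

**DP-SWA** Fix a starting point $\theta_0\in\mathbb{R}^d$, a learning rate $\alpha$, and a cycle length $c\ge1$. After $K\ge1$ cycles, that is, after $T=cK$ steps with sample gradients $\nabla\tilde f_t$, the iterates and the output are

$$\theta_t=\theta_{t-1}-\alpha\nabla\tilde f_t(\theta_{t-1})+b_t,\qquad \bar\theta_T=\frac1K\sum_{k=1}^K\theta_{ck}. \tag{1}$$

This is the process analyzed by Indri et al. (2023, Appendix A.2). They assume a compact domain only to dispense with clipping, and their recursion has neither clipping nor projection. Their pseudocode differs slightly from (1), as it includes $\theta_0$ in the average and scales $b_t$ by $\alpha$. Appendix B covers that version.

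## 3 CONVERGENCE FOR QUADRATIC OBJECTIVE FUNCTIONS

We first state the theorem and then compare its proof with earlier ones.

**Quadratic objective functions** Let $f(\theta)=\frac12(\theta-\theta^*)^\top A(\theta-\theta^*)$, where $A$ is symmetric and $A\succeq\mu I$ with $\mu>0$. Conditionally on the first $t-1$ steps, the gradient error $\nabla\tilde f_t(\theta_{t-1})-\nabla f(\theta_{t-1})$ has mean zero. Its expected squared norm is at most $\varsigma^2$. The vector $b_t$ is independent of the earlier steps and of the current sample gradient.

**Theorem 1** (Indri et al., 2023, with the learning-rate condition corrected) *Let $0<\alpha\le 2/(\mu+\|A\|)$, which holds in particular if $0<\alpha\le1/\|A\|$. For every cycle length $c$ and every $T=cK$,*

$$\mathbb{E}\|\bar\theta_T-\theta^*\|^2\le\frac{\|\theta_0-\theta^*\|^2}{T^2\alpha^2\mu^2}+\frac{c}{T\alpha^2\mu^2}\left(\frac{2d\log\frac{1.25}{\delta}}{\epsilon^2}+\alpha^2\varsigma^2\right). \tag{2}$$

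Appendix A contains the complete proof. Since $f(\theta)-f(\theta^*)\le\frac12\|A\|\,\|\theta-\theta^*\|^2$, the expected excess risk is also $\mathcal{O}(1/T)$.

The condition printed by both Indri et al. (2023) and Yang et al. (2019) is $0<\alpha<\|A\|/2$. Section 4 shows that it has to be changed. The calculation of Indri et al. arrives at (2) with $K$ in place of $T$ on the right, and then identifies the two up to order. That bound is larger by a factor $c^2$ in the first term and $c$ in the second. Theorem 1 therefore gives the claimed inequality whether $T$ is read as the number of steps or as the number of averaged iterates.

**Earlier proofs** Yang et al. (2019) and Indri et al. (2023) expand each iterate in the past noise and exchange the resulting double sum. They then dominate sums of every $c$-th power of $I-\alpha A$ by the full Neumann series, and evaluate that series by matrix inversion. The domination is justified when $I-\alpha A\succeq0$, and it is where the factors of $c$ are lost. Our proof replaces all these steps with inequality (4).

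For consecutive iterates, two other routes are standard. Jain et al. (2017) and Lakshminarayanan & Szepesvári (2017), who also handle multiplicative noise, estimate second moments and cross moments of the iterates and sum them over pairs of times. Alternatively, the updates can be telescoped, in the tradition of Polyak & Juditsky (1992). This leaves a random endpoint term to be estimated, and the direct cancellation is lost when iterates are skipped. Suvorikova et al. (2026) develop this representation. They also state the analogue of (2) for $c=1$, independent noise, and $\alpha\le1/\|A\|$. Our proof requires neither cross moments nor a second-moment bound for an individual iterate.

**Related ideas** The closest idea comes from time series. There, partial sums of a linear process are grouped by lag and bounded with the triangle inequality; see Hannan (1979) and Peligrad & Utev (2006, proofs of Propositions 4 and 7). Unrolling our recursion would give this grouping, and we claim no novelty for that principle. Flammarion & Bach (2015) turn convergence of averaged gradient descent into stability of a second-order recursion for the rescaled average. The split into bias and variance is also standard. Our contribution is to prove Theorem 1 through a first-order recursion for the subsampled sum, which never has to be unrolled.

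## 4 EXAMPLES

Three examples show how far the statement of Theorem 1 can be pushed. Throughout, $v=d\sigma^2+\alpha^2\varsigma^2$ denotes the expression in parentheses in (2).

**The printed learning-rate condition** Take $d=1$, $A=\mu=4$, $\alpha=1/2$, $c=2$, exact gradients, and $\theta_0\ne\theta^*$. Then $\alpha<\|A\|/2$ and $1-\alpha A=-1$, so $\mathbb{E}\theta_{2k}=\theta_0$ for all $k$. By Jensen's inequality, the left side of (2) is at least $|\theta_0-\theta^*|^2$ for every $K$, while the right side tends to zero. The failure persists under either reading of $T$ and for the pseudocode version.

**The corrected condition** Take $A=\mu I$, $\theta_0=\theta^*$, $c=T=1$, and gradient errors with expected squared norm exactly $\varsigma^2$. The left side of (2) is $v$ and the right side is $v/(\alpha\|A\|)^2$. Hence any sufficient condition involving only $\alpha$ and $\|A\|$ must imply $\alpha\le1/\|A\|$. Theorem 1 covers this entire range.

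**Equality** Keep the same objective, starting point, and noise, but let $\alpha=1/\mu$ and let $c$ and $K$ be arbitrary. For $t\ge1$, the error $\theta_t-\theta^*$ is just the noise of step $t$. These errors are orthogonal, so both sides of (2) equal $v/K$. This also explains why $T$ is a multiple of $c$: the steps of an unfinished cycle leave the output unchanged, and cannot be counted in the bound.

## 5 CONCLUSION

The quadratic convergence bound for DP-SWA follows from applying the contraction of gradient descent directly to a sum of iterates. This (i) removes the matrix-coefficient calculation from the proof, (ii) gives the stated constants in terms of the number of gradient steps, and (iii) covers all learning rates up to $2/(\mu+\|A\|)$. The argument uses linearity of the gradient, and so does not address active clipping or non-quadratic objectives.

## A PROOF OF THEOREM 1

Put $M=I-\alpha A$, $\rho=1-\alpha\mu$, and $v=d\sigma^2+\alpha^2\varsigma^2$. The condition on $\alpha$ places the eigenvalues of $M$ in $[1-\alpha\|A\|,\,1-\alpha\mu]\subseteq[-\rho,\rho]$, so $\|M\|\le\rho<1$. The update (1) reads

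$$\theta_t-\theta^*=M(\theta_{t-1}-\theta^*)+\xi_t,\qquad \xi_t=b_t-\alpha\big(\nabla\tilde f_t(\theta_{t-1})-\nabla f(\theta_{t-1})\big). \tag{3}$$

Each $\xi_t$ satisfies $\mathbb{E}\|\xi_t\|^2\le v$ and has mean zero given the past. In particular, the $\xi_t$ are orthogonal in $L^2$.

**Variance** Let $y_t=\theta_t-\mathbb{E}\theta_t$, and set $y_t=\xi_t=0$ for $t\le0$. By (3), $y_t=My_{t-1}+\xi_t$ for all $t\le T$. Adding $K$ of these equations shows that $S_t=\sum_{k=0}^{K-1}y_{t-ck}$ satisfies

$$S_t=MS_{t-1}+\sum_{k=0}^{K-1}\xi_{t-ck}.$$

The last sum has $K$ orthogonal terms, so the triangle inequality gives

$$\|S_t\|_{L^2}\le(1-\alpha\mu)\,\|S_{t-1}\|_{L^2}+\sqrt{Kv}. \tag{4}$$

Since $S_0=0$, induction yields $\|S_t\|_{L^2}\le\sqrt{Kv}/(\alpha\mu)$ for $0\le t\le T$. As $S_T=K(\bar\theta_T-\mathbb{E}\bar\theta_T)$,

$$\mathbb{E}\|\bar\theta_T-\mathbb{E}\bar\theta_T\|^2\le\frac{v}{K\alpha^2\mu^2}=\frac{cv}{T\alpha^2\mu^2}.$$

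**Bias** Taking expectations in (3) gives $\|\mathbb{E}\theta_t-\theta^*\|\le\rho^t\|\theta_0-\theta^*\|$. Each $\rho^{ck}$ is at most the mean of $\rho^t$ over $c(k-1)<t\le ck$. Therefore

$$\|\mathbb{E}\bar\theta_T-\theta^*\|\le\frac{\|\theta_0-\theta^*\|}{K}\sum_{k=1}^K\rho^{ck}\le\frac{\|\theta_0-\theta^*\|}{T}\sum_{t=1}^T\rho^t\le\frac{\|\theta_0-\theta^*\|}{T\alpha\mu}.$$

The mean squared error is the squared bias plus the variance, which proves (2). ∎

## B ADDITIONAL RESULTS

This appendix is not needed for Theorem 1. If the bound is expressed through the number of averaged iterates, as in the original calculation, even the split into bias and variance can be dropped. The averaging times may then be arbitrary.

**Proposition 2** *With the objective and noise of Section 3, suppose that $\|I-\alpha A\|\le\rho<1$. For any fixed set $J$ of $N\ge1$ nonnegative integers,*

$$\mathbb{E}\Big\|\frac1N\sum_{j\in J}\theta_j-\theta^*\Big\|^2\le\frac{\|\theta_0-\theta^*\|^2+Nv}{N^2(1-\rho)^2}.$$

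*Proof.* Let $x_t=\theta_t-\theta^*$ for $t\ge0$. This time set $\xi_0=x_0$, and $x_t=\xi_t=0$ for $t<0$. Then $x_t=Mx_{t-1}+\xi_t$ for all $t$. The $\xi_t$ remain orthogonal, since $\xi_0$ is deterministic and the others have mean zero. The sum $S_t=\sum_{j\in J}x_{j+t}$ vanishes for $t<-\max J$ and satisfies $S_t=MS_{t-1}+\sum_{j\in J}\xi_{j+t}$. Hence

$$\|S_t\|_{L^2}\le\rho\,\|S_{t-1}\|_{L^2}+\sqrt{\|x_0\|^2+Nv}.$$

Induction gives $\|S_0\|_{L^2}\le\sqrt{\|x_0\|^2+Nv}/(1-\rho)$. Divide by $N$ and square. ∎

A suitable $\rho$ exists throughout the stable range $0<\alpha<2/\|A\|$. In the range of Theorem 1 we may take $1-\rho=\alpha\mu$.

The choice $J=\{0,c,\dots,cK\}$ covers the average in the pseudocode of Indri et al. (2023). Its initial-error term is $\|\theta_0-\theta^*\|^2/((K+1)\alpha\mu)^2$. This term cannot be reduced for that average, because it equals the squared bias when $A=\mu I$ and $\alpha=1/\mu$. Finally, if the privacy noise enters as $-\alpha b_t$, both proofs apply unchanged with $v=\alpha^2(d\sigma^2+\varsigma^2)$, which is no larger than the previous value when $\alpha\le1$.
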